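\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=27mm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\sP}{\mathsf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\RD}{RD}
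\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1.}\ }

\begin{document}
\title{The Dudley-type formula for Bernoulli orbits\\ under logarithmic independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bednorz, Martynek and Meller expressed the expected supremum of a Bernoulli process on a finite permutation orbit $\Omega$ by an entropy integral, up to universal constants. We prove that their formula remains true when the signs are only $k$-wise independent with $k\ge\max\{4,\log\abs\Omega\}$. In general this order of $k$ is necessary for each of the two inequalities. The main step is that $O_\delta(\log\abs T)$-wise independent signs retain a fraction $1-\delta$ of the expected supremum over any finite index set $T$.
\end{abstract}

\section{Introduction and the formula under limited independence}\label{sec:intro}

This paper determines the order of independence needed for the orbit formula of Bednorz, Martynek and Meller \cite{BMM}. We first show that a maximizing index can be imitated by squares of polynomials of logarithmic degree, and that the imitation keeps working under every law with the right low-order marginals. Sampling from the orbit and a clipped chaining then give lower and upper entropy integrals for each even order of independence from four on. Disjoint blocks attain both integrals. We end with moving windows and with coordinates that have log-concave tails.

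Call $\xi=(\xi_i)$ a vector of \emph{$k$-wise independent signs} if any $k$ or fewer of its coordinates are independent and uniform on $\{-1,1\}$. Given a real function $f$ on a finite group $G$, form
\[
 X_g=\sum_{x\in G}f(gx)\xi_x,\qquad g\in G.
\]
For fully independent signs, \cite{BMM} gives the order of $\E\max_gX_g$. We shall see that the order is the same as soon as $k\ge\max\{4,\log\abs G\}$. Such signs can be generated from $O(\log^2\abs G)$ random bits instead of $\abs G$ \cite{ABI}. Their law need not be invariant, so the process itself need not be stationary.

\subsection{Background and scope}

Fernique \cite{Fernique} showed that Dudley's entropy bound \cite{Dudley} can be reversed for stationary Gaussian processes. The general theory is presented in \cite{Talagrand}. Suprema of Bernoulli processes were characterized by Bednorz and Lata\l a \cite{BL}, and Liu and Zadik \cite{LZ} obtained a rate--distortion form of that theorem. Hu, Wang and Wu \cite{HWW1,HWW2} treated independent symmetric coordinates with log-concave tails; another proof of their rate--distortion comparison is in \cite{invariant}. The formula of \cite{BMM} evaluates this comparison on an orbit. More recently Bednorz \cite{Bednorz} treated unconditional log-concave vectors, where the magnitudes may be dependent. In all these results on canonical processes the signs are fully independent.

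Upper bounds under limited independence are usually obtained from moments \cite{SSS}, and they can be combined with chaining; see, for example, \cite{BPTree}. Lower bounds are harder, because the usual arguments rest on concentration, contraction or likelihood ratios, and these use the whole product law. General results on functions of $M$ halfspaces, such as \cite{GOWZ}, ask for independence of order polynomial in $M$. The polylogarithmic seed length of \cite{OST} is obtained for a specially constructed generator. We know of no earlier result giving the right order of the supremum, for general index sets, under every law with logarithmic independence.

Several ideas in our proof come from elsewhere. Squares of low-degree polynomials were used by Bazzi and Razborov \cite{Bazzi,Razborov} for DNF formulas, and by Lee, Raghavendra and Steurer \cite{LRS} to approximate densities of high entropy. Adding noise to a $k$-wise independent law is the theme of \cite{HLV}. The use of restrictions in Lemma~\ref{lem:product} is in the spirit of global hypercontractivity \cite{KLLM}. The step that joins them, and that we believe to be new, is Lemma~\ref{lem:mass}.

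\subsection{The main formula}

Let $I$ be a finite set, and let $\Omega\subset\R^I$ be an orbit of a group of coordinate permutations. For a random vector $\xi$ and a finite nonempty $T\subset\R^I$, put
\[
 S_\xi(T)=\E\max_{a\in T}\ip a\xi.
\]
The letter $\eps$ is reserved for fully independent signs. Logarithms are natural. The letter $C$ and the symbols $\lesssim$, $\gtrsim$, $\asymp$ refer to universal constants. As in \cite{BMM}, let $\chi(u)=\min\{u^2,1\}$ and
\[
 D_t(a,b)=\sum_{i\in I}\chi\Bigl(\frac{a_i-b_i}t\Bigr),\quad
 F(t)=-\log\Bigl(\frac1{\abs\Omega}\sum_{b\in\Omega}e^{-D_t(a,b)}\Bigr),\quad
 \cH(\Omega)=\int_0^\infty F(t)\,dt.
\]
By transitivity, $F$ is the same for all $a\in\Omega$. It is nonincreasing, and the term $b=a$ shows that $F\le\log\abs\Omega$.

\begin{theorem}[Orbit formula under logarithmic independence]\label{thm:main}
Let $\xi$ be a vector of $k$-wise independent signs, where $k\ge\max\{4,\log\abs\Omega\}$, and let $a_0\in\Omega$. Then, with universal constants,
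\begin{align}
 S_\xi(\Omega)\asymp\E\max_{a\in\Omega}\abs{\ip{a-a_0}\xi}&\asymp\cH(\Omega),\label{eq:main}\\
 \E\max_{a\in\Omega}\abs{\ip a\xi}&\asymp\norm{a_0}_2+\cH(\Omega).\label{eq:abs}
\end{align}
\end{theorem}

The case $\xi=\eps$ is \cite[Theorem~1.1]{BMM}. Below the logarithmic threshold the integral splits into two. Set $\Theta(t)=\min\{e^{2F(t)},\abs\Omega\}$ and
\[
 \cH_k^-(\Omega)=\int_0^\infty\min\{F(t),k\}\,dt,\qquad
 \cH_k^+(\Omega)=\int_0^\infty\sqrt{F(t)\min\{F(t),k\}}\;\Theta(t)^{1/k}\,dt.
\]

\begin{theorem}[Two integrals]\label{thm:two}
If $k\ge4$ is even, $\xi$ is a vector of $k$-wise independent signs and $a_0\in\Omega$, then
\begin{equation}\label{eq:two}
 \cH_k^-(\Omega)\lesssim S_\xi(\Omega)\le\E\max_{a\in\Omega}\abs{\ip{a-a_0}\xi}\lesssim\cH_k^+(\Omega).
\end{equation}
The constants do not depend on $k$.
\end{theorem}

On orbits of sufficiently long disjoint blocks, both ends of \eqref{eq:two} are attained up to constants for every even $k$ with $4\le k\le\log\abs\Omega$ (Theorem~\ref{thm:blocks}). In particular, when $k=o(\log\abs\Omega)$ the ratio $S_\xi(\Omega)/\cH(\Omega)$ can tend to zero, and it can also tend to infinity.

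The lower bounds rest on a statement that involves neither a group nor signs. We say that $\xi$ is a \emph{$k$-wise copy} of $Y=(Y_i)_{i\in I}$ if $(\xi_i)_{i\in R}$ and $(Y_i)_{i\in R}$ have the same law whenever $\abs R\le k$.

\begin{theorem}[Transfer of lower bounds]\label{thm:transfer}
Let $Y$ have independent, centered, square-integrable coordinates. Let $T\subset\R^I$ be finite with $\abs T\ge2$, and let $0<\delta<1$. If $k\ge C\delta^{-11}\log\abs T$, then every $k$-wise copy $\xi$ of $Y$ satisfies
\begin{equation}\label{eq:transfer}
 S_\xi(T)\ge S_Y(T)-\delta\Bigl(\E\max_{a\in T}\ip aY^2\Bigr)^{1/2}.
\end{equation}
If $Y=\eps$, then also $S_\xi(T)\ge(1-\delta)S_\eps(T)$.
\end{theorem}

Theorem~\ref{thm:transfer} is proved in Section~\ref{sec:transfer}, and Theorems~\ref{thm:main} and~\ref{thm:two} in Section~\ref{sec:integrals}. Sections~\ref{sec:blocks} and~\ref{sec:windows} deal with blocks and windows. Section~\ref{sec:tails} gives a two-sided comparison for all finite index sets and all symmetric coordinate laws with log-concave tails.

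\section{Why a maximizing index survives limited independence}\label{sec:transfer}

A $k$-wise copy preserves the means of polynomials of degree at most $k$. We therefore look for nonnegative polynomials $w_a$, $a\in T$, that can serve as the probabilities of selecting $a$. Their sum will be close to one in $L^1$ of the product law. The difficulty is to obtain the same closeness under the law of $\xi$, since an $L^1$ norm is not a polynomial moment.

\subsection{Degrees and noise}

It suffices to prove \eqref{eq:transfer} when each $Y_i$ takes finitely many values. Indeed, conditional expectations on finite partitions give centered simple variables $\varphi_i(Y_i)$ arbitrarily close to $Y_i$ in $L^2$. The vector $(\varphi_i(\xi_i))$ is a $k$-wise copy of $(\varphi_i(Y_i))$, and all three terms of \eqref{eq:transfer} pass to the limit.

So let the law $\mu$ of $Y$ have full support on a finite product space. The vector $\xi$ takes values in the same space. Means and norms of functions refer to $\mu$, unless the argument $\xi$ is displayed. We write $\E_J$ for integration over the coordinates in $J$.

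We use the orthogonal Hoeffding decomposition \cite[Chapter~8]{ODonnell}
\[
 g=\sum_{R\subset I}g^R,\qquad g^R=\prod_{i\in R}(1-\E_{\{i\}})\,\E_{I\setminus R}\,g.
\]
Let $\Pi_jg=\sum_{\abs R=j}g^R$ and $\Pi_{\le j}=\Pi_0+\dots+\Pi_j$. A function has \emph{degree at most $j$} if it is fixed by $\Pi_{\le j}$, that is, if it is a sum of functions of at most $j$ coordinates each. The degree of a product is at most the sum of the degrees, and
\begin{equation}\label{eq:match}
 \E g(\xi)=\E g\qquad\text{if $g$ has degree at most $k$.}
\end{equation}
The Markov operator $\sP_s=\sum_je^{-sj}\Pi_j$ keeps each coordinate independently with probability $e^{-s}$ and resamples the others. It is self-adjoint, preserves means and does not increase degrees. Its Dirichlet form is
\[
 \cE(g,h)=\sum_jj\,\E[\Pi_jg\,\Pi_jh]
 =\frac12\sum_{i\in I}\E\bigl(g(Y)-g(Y^{(i)})\bigr)\bigl(h(Y)-h(Y^{(i)})\bigr),
\]
where $Y^{(i)}$ is $Y$ with its $i$th coordinate resampled.

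\subsection{A selection rule made of squares}

Write $M=\abs T$, $S=S_Y(T)$ and
\[
 X_a(x)=\ip ax,\qquad X_a^J(x)=\sum_{i\in J}a_ix_i,\qquad K=\norm{\max_a\abs{X_a}}_2.
\]
For these linear functions the superscript denotes a partial sum. We have $0\le S\le K$. Since $X_a^J=\E_{I\setminus J}X_a$, Jensen's inequality gives $\norm{\max_a\abs{X_a^J}}_2\le K$.

\begin{lemma}\label{lem:squares}
Let $0<\tau,\eta\le1$, and let $n\ge\tau^{-1}\eta^{-2}\log M$ be an integer. There are functions $q_a$, $a\in T$, of degree at most $2n$ such that $w=\sum_aq_a^2$ satisfies $\E w\le1$ and $\norm{w-1}_1\le\eta$, and
\begin{equation}\label{eq:squares}
 \sum_a\E q_a^2X_a\ge S-(\tau+2\eta)K,\qquad
 \sum_a\E(q_aX_a^J)^2\le4K^2\quad(J\subset I).
\end{equation}
\end{lemma}

\begin{proof}
\step{Smoothing the maximizer}
Partition the space into cells $A_a$ so that $X_a=\max_bX_b$ on $A_a$. For empty cells set $q_a=0$ and omit them below. For $s>0$ the functions $p_a=\sP_s\one_{A_a}$ are positive and sum to one. The entropy $h(s)=-\sum_a\E p_a\log p_a$ is continuous on $[0,\tau]$ and takes values in $[0,\log M]$. The inequality $(x-y)(\log x-\log y)\ge4(\sqrt x-\sqrt y)^2$ gives the standard estimate
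\[
 h'(s)=\sum_a\cE(p_a,\log p_a)\ge4\sum_a\cE(\sqrt{p_a},\sqrt{p_a}).
\]
Choose $s\in(0,\tau)$ with $h'(s)\le\tau^{-1}\log M$. Put $f_a=\sqrt{p_a}$ and $e_j=\sum_a\norm{\Pi_jf_a}_2^2$. Since $\sP_sX_a=e^{-s}X_a$,
\begin{equation}\label{eq:energy}
 \sum_af_a^2=1,\qquad\sum_a\E f_a^2X_a=e^{-s}S\ge S-\tau K,\qquad
 \sum_jje_j\le\frac{n\eta^2}4.
\end{equation}

\step{Choosing the cutoff}
The numbers $(j+1)(e_j+e_{j+1})$, $n\le j<2n$, have sum at most $3n\eta^2/4$. Fix $j$ in this range with $(j+1)(e_j+e_{j+1})\le\eta^2$, and let $q_a=\Pi_{\le j}f_a$. Regard $f=(f_a)$ and $q=(q_a)$ as elements of $L^2(\mu;\R^T)$. Then $\norm q\le\norm f=1$ and $\norm{f-q}\le\eta/2$ by \eqref{eq:energy}. Hence $\E w\le1$ and $\norm{w-1}_1\le\norm{f-q}\norm{f+q}\le\eta$.

\step{Commuting the cutoff with a linear form}
If $i\notin R$, then $x_ig^R$ has only the component $R\cup\{i\}$. If $i\in R$, it has only the components $R$ and $R\setminus\{i\}$. Thus multiplication by $X_a^J$ changes the level by at most one, and
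\[
 c_a:=X_a^Jq_a-\Pi_{\le j}(X_a^Jf_a)
 =\Pi_{j+1}(X_a^J\Pi_jf_a)-\Pi_j(X_a^J\Pi_{j+1}f_a).
\]
For every $g$, Cauchy--Schwarz and independence give
\[
 \norm{\Pi_{j+1}(X_a^J\Pi_jg)}_2^2
 =\sum_{\abs R=j+1}\Bigl\lVert\sum_{i\in R\cap J}a_ix_ig^{R\setminus\{i\}}\Bigr\rVert_2^2
 \le(j+1)\norm{X_a^J}_2^2\norm{\Pi_jg}_2^2.
\]
The second operator in $c_a$ is the adjoint of the first, and the two terms are orthogonal. Therefore $\norm c^2\le K^2(j+1)(e_j+e_{j+1})\le\eta^2K^2$.

The vector $(X_a^Jf_a)_a$ has norm at most $K$, because $\sum_af_a^2=1$. So $(X_a^Jq_a)_a$ has norm at most $2K$. Finally, for $J=I$,
\[
 \sum_a\E q_a^2X_a=\sum_a\E q_aX_af_a+\sum_a\E q_ac_a
 \ge\sum_a\E f_a^2X_a-\tfrac12\eta K-\eta K,
\]
and \eqref{eq:energy} completes the proof.
\end{proof}

\subsection{The total weight under the new law}

Let $U$ be a function with $\abs U\le1$, and put $u(x)=U(x)\Pp(\xi=x)/\mu(x)$. Thus
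\begin{equation}\label{eq:density}
 \E[U(\xi)g(\xi)]=\E[ug]\qquad\text{for every }g.
\end{equation}
The function $u$ can be very large, but its low levels are controlled as multipliers.

\begin{lemma}\label{lem:product}
Let $1\le r\le d$ and $r+2d\le k$. If $\psi$ has degree at most $r$, then
\[
 \norm{\psi\,\Pi_du}_2\le(13d/r)^{3r/2}\norm\psi_2.
\]
\end{lemma}

\begin{proof}
Write $v=\Pi_du$ and $b=\sum_{j\le r}\binom{r+d}j\le(2ed/r)^r$.

\step{Restrictions}
Fix $B\subset I$ with $\abs B\le r$, and fix the values $x_B$. Let $h$ be a function of the other coordinates, of degree at most $d$. By \eqref{eq:density} and \eqref{eq:match},
\[
 \abs{\E[u(x_B,\cdot)h]}=\abs{\E[U(\xi)h(\xi)\mid\xi_B=x_B]}
 \le\E[h(\xi)^2\mid\xi_B=x_B]^{1/2}=\norm h_2.
\]
So the part of $u(x_B,\cdot)$ of degree at most $d$ has norm at most one, for every $x_B$. The operator $\prod_{i\in B}(1-\E_{\{i\}})$ is a signed sum of $2^{\abs B}$ averages over $x_B$. Applying it, we obtain
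\begin{equation}\label{eq:restriction}
 \sum_{R\subset I\setminus B}\norm{v^{B\cup R}(x_B,\cdot)}_2^2\le4^r
 \qquad\text{for every }x_B.
\end{equation}

\step{Expanding the product}
The $R$-component of $\psi^{R_1}v^{R_2}$ vanishes unless $R_1\triangle R_2\subset R\subset R_1\cup R_2$. In that case there are unique disjoint sets $A,B,Q,J$ with
\[
 R_1=A\cup B\cup J,\qquad R_2=Q\cup B\cup J,\qquad R=A\cup B\cup Q.
\]
Consequently $(\psi v)^R$ is the $R$-component of the sum, over ordered partitions $(A,B,Q)$ of $R$, of
\[
 h_{A,B,Q}=\sum_{J\subset I\setminus R}\E_J\bigl[\psi^{A\cup B\cup J}v^{Q\cup B\cup J}\bigr].
\]
Only terms with $\abs A,\abs B,\abs J\le r$ and $\abs R\le r+d$ contribute. There are thus at most $b^2$ relevant partitions of each $R$, and
\[
 \norm{\psi v}_2^2\le b^2\sum_{A,B,Q}\norm{h_{A,B,Q}}_2^2.
\]
By Cauchy--Schwarz, $h_{A,B,Q}^2\le\alpha_{A,B}\,\beta_{Q,B}$, where
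\[
 \alpha_{A,B}=\sum_{J\subset I\setminus(A\cup B)}\E_J(\psi^{A\cup B\cup J})^2,\qquad
 \beta_{Q,B}=\sum_{\substack{J\subset I\setminus(Q\cup B)\\\abs J\le r}}\E_J(v^{Q\cup B\cup J})^2.
\]
The first factor does not depend on $x_Q$. A set of size at most $d$ splits as $Q\cup J$ with $\abs J\le r$ in at most $b$ ways. Hence \eqref{eq:restriction} gives $\sum_{Q\subset I\setminus B}\E_Q\beta_{Q,B}\le b4^r$ for every $x_B$. Likewise $\sum_{A,B}\E\alpha_{A,B}\le3^r\norm\psi_2^2$. Altogether $\norm{\psi v}_2^2\le12^rb^3\norm\psi_2^2$, and $12^{1/3}\cdot2e<13$.
\end{proof}

\begin{lemma}[Stability of the total weight]\label{lem:mass}
Let $0<\tau\le1$, $r\ge1$ and $k\ge250r\tau^{-2}$. Let $w$ be a sum of squares of functions of degree at most $r$, with $\E w\le1$. Then
\[
 \E\abs{(\sP_\tau w)(\xi)-1}\le\bigl(8\norm{w-1}_1\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Take $U=\operatorname{sgn}(\sP_\tau w-1)$ in \eqref{eq:density}. Put $d_0=\lceil120r\tau^{-2}\rceil$ and $d_1=d_0+2r$, so that $r+2d_1\le k$. Let $g=\sP_\tau\Pi_{\le d_1}u$. Then
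\begin{equation}\label{eq:dual}
 \E[gh]=\E[U(\xi)(\sP_\tau h)(\xi)]\qquad\text{if $h$ has degree at most $d_1$.}
\end{equation}
We claim that
\begin{equation}\label{eq:multiplier}
 \norm{g\psi}_2\le2\norm\psi_2\qquad\text{if $\psi$ has degree at most $r$.}
\end{equation}

\step{Low levels}
Let $\phi$ have degree at most $d_1-r$. Apply \eqref{eq:dual} to $h=\psi\phi$, then Cauchy--Schwarz, then \eqref{eq:match}:
\[
 \abs{\E g\psi\phi}\le\bigl(\E(\sP_\tau\psi^2)(\xi)\bigr)^{1/2}\bigl(\E(\sP_\tau\phi^2)(\xi)\bigr)^{1/2}
 =\norm\psi_2\norm\phi_2.
\]
Thus $\norm{\Pi_{\le d_1-r}(g\psi)}_2\le\norm\psi_2$.

\step{High levels}
The levels of $g\psi$ above $d_1-r$ come only from the terms $e^{-\tau d}\psi\,\Pi_du$ with $d_0<d\le d_1$. For such $d$, the number $x=d/r$ is at least $120\tau^{-2}$, so $\frac32\log(13x)\le\frac32\sqrt{13x}\le\tau x/2$. By Lemma~\ref{lem:product}, these terms have total norm at most
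\[
 \sum_{d>d_0}e^{-\tau d/2}\norm\psi_2\le\frac2\tau e^{-60/\tau}\norm\psi_2\le\norm\psi_2.
\]
This proves \eqref{eq:multiplier}.

\step{Conclusion}
Apply \eqref{eq:multiplier} to each square in $w$ and to $\psi=1$. It gives $\E g^2\abs{w-1}\le\E g^2(w+1)\le8$. Now \eqref{eq:dual} with $h=w-1$ yields
\[
 \E\abs{(\sP_\tau w)(\xi)-1}=\E g(w-1)
 \le\bigl(\E g^2\abs{w-1}\bigr)^{1/2}\norm{w-1}_1^{1/2}
 \le\bigl(8\norm{w-1}_1\bigr)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Subtract a point of $T$ from all its points. This leaves $S_\xi(T)$ and $S$ unchanged and at most doubles $K$. We may therefore assume $0\in T$ and prove $S_\xi(T)\ge S-\delta K/2$.

Let $\tau=\delta/16$, $\eta=\tau^4$, $n=\lceil\tau^{-9}\log M\rceil$ and $r=2n$. For a suitable $C$, the hypothesis gives $k\ge250r\tau^{-2}$. With $q_a$ from Lemma~\ref{lem:squares}, put $w_a=\sP_\tau(q_a^2)\ge0$ and $W=\sum_aw_a$. Since $\max_aX_a\ge0$, we have pointwise
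\begin{equation}\label{eq:pointwise}
 \max_aX_a\ge\frac{\sum_aw_aX_a}{\max\{W,1\}}
 \ge\sum_aw_aX_a-\abs{W-1}^{1/2}\Bigl(\sum_aw_aX_a^2\Bigr)^{1/2}.
\end{equation}
For $W>1$, the last step uses $\sum_aw_aX_a\le W^{1/2}(\sum_aw_aX_a^2)^{1/2}$ and $(W-1)W^{-1/2}\le(W-1)^{1/2}$.

The two sums on the right have degree at most $2r+2\le k$, so their means at $\xi$ can be computed under $\mu$. By \eqref{eq:squares},
\[
 \sum_a\E w_aX_a=e^{-\tau}\sum_a\E q_a^2X_a\ge S-(2\tau+2\eta)K.
\]
The function $\sP_\tau(X_a^2)$ is the average of $(X_a^J)^2+\norm{X_a^{I\setminus J}}_2^2$ over the random set $J$ of kept coordinates. Hence
\[
 \sum_a\E w_aX_a^2=\sum_a\E q_a^2\,\sP_\tau(X_a^2)\le4K^2+K^2\E w\le5K^2.
\]
Evaluate \eqref{eq:pointwise} at $\xi$ and take expectations. Cauchy--Schwarz and Lemma~\ref{lem:mass} give
\[
 S_\xi(T)\ge S-\bigl(2\tau+2\eta+\sqrt5\,(8\eta)^{1/4}\bigr)K\ge S-8\tau K=S-\delta K/2.
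\]

For $Y=\eps$ and $0\in T$, the Kahane--Khintchine inequality \cite[Theorem~4.7]{LT} and symmetry give $K\lesssim\E\max_a\abs{X_a}\le2S$. Dividing $\delta$ by a constant proves the last assertion.
\end{proof}

\section{The two entropy integrals}\label{sec:integrals}

\subsection{The imported minoration and a sampled orbit}

We use one result about fully independent signs. For a probability measure $\nu$ on a finite set $T\subset\R^I$, let
\[
 \RD_\nu(t)=\inf_P\bigl\{\KL(P\Vert\nu\otimes\nu)+\E_PD_t\bigr\},
\]
where $P$ runs over the laws on $T\times T$ with both marginals $\nu$, and $\KL$ is relative entropy. Liu and Zadik \cite[Theorem~2.2]{LZ} proved that
\begin{equation}\label{eq:LZ}
 S_\eps(T)\ge\frac1{80\pi}\int_0^\infty\RD_\nu(t)\,dt.
\end{equation}

We also need the function $\ell_N(v)=-\log[N^{-1}+(1-N^{-1})e^{-v}]$ for $N\ge2$ and $v\ge0$. It is increasing, vanishes at zero, and has derivative at least $1/3$ on $[0,\log N]$. As in \cite[Lemma~4.2]{BMM},
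\begin{equation}\label{eq:scalar}
 \tfrac13\min\{v,\log N\}\le\ell_N(v)\le\min\{v,\log N\}.
\end{equation}

\begin{lemma}\label{lem:sample}
For every integer $N\ge2$ there is a nonempty $T\subset\Omega$ with $\abs T\le N$ and
\[
 S_\eps(T)\gtrsim\int_0^\infty\min\{F(t),\log N\}\,dt.
\]
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_N$ be independent uniform points of $\Omega$, and let $\nu$ be their empirical measure. Condition a coupling on its first coordinate and apply the Gibbs variational principle. This gives
\[
 \RD_\nu(t)\ge-\frac1N\sum_{j=1}^N\log\Bigl(\frac1N\sum_{l=1}^Ne^{-D_t(a_j,a_l)}\Bigr).
\]
By Jensen's inequality, the expectation of the right side is at least $\ell_N(F(t))$. Integrate in $t$, and use \eqref{eq:LZ} and \eqref{eq:scalar}. The asserted bound holds on average for $T=\{a_1,\dots,a_N\}$, hence for some sample.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:two}]
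Four-wise independence gives $\E\ip a\xi^2=\norm a_2^2$ and $\E\ip a\xi^4\le3\norm a_2^4$. By H\"older's inequality,
\begin{equation}\label{eq:khintchine}
 3^{-1/2}\norm a_2\le\E\abs{\ip a\xi}\le\norm a_2.
\end{equation}
As $S_\xi(\{a,b\})=\frac12\E\abs{\ip{a-b}\xi}$, we have $S_\xi(T)\ge\frac12S_\eps(T)$ when $\abs T\le2$. By Theorem~\ref{thm:transfer}, the same holds when $k\ge C_0\log\abs T$, with $C_0$ universal. It therefore holds for $\abs T\le N:=\max\{2,\lfloor e^{k/C_0}\rfloor\}$. Since $\log N\gtrsim k$, the set $T$ of Lemma~\ref{lem:sample} satisfies
\[
 S_\xi(\Omega)\ge S_\xi(T)\ge\tfrac12S_\eps(T)\gtrsim\cH_k^-(\Omega).\qedhere
\]
\end{proof}

\subsection{Clipped chaining with $k$ moments}

Splitting a chain into clipped increments and an $\ell^1$ remainder is a known device; see \cite[Chapter~9]{Talagrand} and \cite[Section~5]{HWW2}. Here we keep track of the moments that it uses.

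\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:two}]
The middle inequality in \eqref{eq:two} holds because $\xi$ is centered. Let $\Delta$ be the Euclidean diameter of $\Omega$; we may assume $\Delta>0$. Denote the integrand of $\cH_k^+$ by $\Phi$. It is nonincreasing. Also $\Phi\ge F$, because $\Theta\ge e^F$ and $e^x\ge\max\{1,\sqrt x\}$ for $x\ge0$. With $t_j=2^{-j}\Delta$ and $F_j=F(t_j)$, it follows that
\begin{equation}\label{eq:riemann}
 \sum_{j\ge0}t_jF_j\le\sum_{j\ge0}t_j\Phi(t_j)\le2\cH_k^+(\Omega).
\end{equation}

\step{Nets}
The average of $\norm{a-b}_2^2$ over $b\in\Omega$ does not depend on $a\in\Omega$. The triangle inequality for a diametral pair shows that it is at least $\Delta^2/4$. Since $D_\Delta(a,b)=\norm{a-b}_2^2/\Delta^2\le1$,
\[
 F_j\ge F_0\ge1-e^{-F_0}\ge(1-e^{-1})/4>1/8.
\]
The function $\sqrt{D_t}$ is a metric. By the definition of $F$, each ball $\{b:D_{t_j}(a,b)\le F_j+\log2\}$ contains a fraction at least $e^{-F_j}/2$ of the orbit. The centers of a maximal disjoint family of such balls give a map $b_j:\Omega\to\Omega$ with at most $2e^{F_j}$ values and
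\begin{equation}\label{eq:net}
 D_{t_j}(a,b_j(a))\le4(F_j+\log2)\lesssim F_j.
\end{equation}
At level zero we can, and do, take $b_0\equiv a_0$.

\step{The clipped increments}
For $j\ge1$, let $\theta_j(a)$ be the vector $b_j(a)-b_{j-1}(a)$ with each coordinate clipped to $[-3t_j,3t_j]$. The map $\theta_j$ takes at most $4\Theta(t_j)$ values. By \eqref{eq:net} and $D_{t_{j-1}}\le D_{t_j}$,
\[
 \norm{\theta_j(a)}_2^2\le9t_j^2D_{t_{j-1}}(b_j(a),b_{j-1}(a))\lesssim t_j^2F_j.
\]
Take the even integer $p=\min\{k,2\lceil F_j\rceil\}$. Then $p\lesssim\min\{F_j,k\}$ and $\Theta(t_j)^{1/p}\le e\,\Theta(t_j)^{1/k}$. The $p$th moment of a linear form is the same for $\xi$ and $\eps$, so Khintchine's inequality gives
\begin{equation}\label{eq:link}
 \E\max_a\abs{\ip{\theta_j(a)}\xi}\lesssim\Theta(t_j)^{1/p}\sqrt p\;t_j\sqrt{F_j}\lesssim t_j\Phi(t_j).
\end{equation}

\step{The remainder}
Let $z(a)=a-a_0-\sum_{j\ge1}\theta_j(a)$, and fix a coordinate $i$. If $\abs{a_i-b_j(a)_i}\le t_j$ for all $j$, nothing is clipped and $z(a)_i=0$. Otherwise let $j$ be the first index where this inequality fails; note that $j\ge1$. The earlier increments are unclipped and telescope, so
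\[
 \abs{z(a)_i}\le\abs{a_i-b_{j-1}(a)_i}+\sum_{l\ge j}3t_l\le8t_j.
\]
At most $D_{t_j}(a,b_j(a))$ coordinates fail at index $j$. Hence $\abs{\ip{z(a)}\xi}\le\norm{z(a)}_1\lesssim\sum_jt_jF_j$. Adding \eqref{eq:link} over $j$ and using \eqref{eq:riemann} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k'\ge4$ be the largest even integer not exceeding $k$. Then $F\le\log\abs\Omega\le\frac54k'$, so $\cH_{k'}^-\ge\frac45\cH$ and $\cH_{k'}^+\le e^{5/4}\cH$. Theorem~\ref{thm:two} gives \eqref{eq:main}. The left side of \eqref{eq:abs} is at least each of $S_\xi(\Omega)$ and $\E\abs{\ip{a_0}\xi}$. It is at most $\E\abs{\ip{a_0}\xi}+\E\max_a\abs{\ip{a-a_0}\xi}$. Now use \eqref{eq:main} and \eqref{eq:khintchine}.
\end{proof}

\begin{remark}[What is imported]
Theorem~\ref{thm:transfer} and the upper bound use no characterization of suprema. The lower bound uses \eqref{eq:LZ}, so we are not giving a new proof of the minoration for independent signs.
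\end{remark}

\section{Disjoint blocks and the threshold}\label{sec:blocks}

Let $\Omega$ consist of the indicators of $M\ge2$ disjoint blocks of size $m$. This is an orbit under permutations of the blocks, and
\begin{equation}\label{eq:blockF}
 F(t)=\ell_M\bigl(2m\chi(1/t)\bigr).
\end{equation}

\begin{theorem}\label{thm:blocks}
Let $k$ be even, $4\le k\le\log M$ and $m\ge kM^{2/k}$. Then $\cH(\Omega)\asymp\sqrt{m\log M}$, while
\[
 \inf_\xi S_\xi(\Omega)\asymp\cH_k^-(\Omega)\asymp\sqrt{mk},\qquad
 \sup_\xi S_\xi(\Omega)\asymp\cH_k^+(\Omega)\asymp\sqrt{mk}\,M^{1/k},
\]
where $\xi$ runs over all vectors of $k$-wise independent signs.
\end{theorem}

The choice $m=M$ is allowed, and the blocks may then be the cosets of a subgroup in a group of order $M^2$. So the order $\log\abs G$ cannot be lowered for the group processes of the introduction either.

We do not claim the one-block laws used below as new. Laws whose sum stays within $O(\sqrt{mk})$ appear in \cite{BHLV}, and laws with large tails in \cite{BS,DILV}. For the combination of duality and hypercontractivity, see also \cite{OZ}.

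\begin{proof}
\step{The integrals}
Put $L=\log M$, so that $k\le L\le m$. By \eqref{eq:scalar} and \eqref{eq:blockF}, $F(t)$ lies between $\frac13\min\{2m/t^2,L\}$ and $\min\{2m/t^2,L\}$. This gives the orders of $\cH$ and $\cH_k^-$.

For $\cH_k^+$, split the integral at $\sqrt{8m/L}$ and $\sqrt{8m/k}$. Beyond the first point, $\Theta\le M^{1/2}$. On the three intervals the integrand is at most
\[
 \sqrt{Lk}\,M^{1/k},\qquad\sqrt{2mk}\,M^{1/(2k)}t^{-1},\qquad2mM^{1/(2k)}t^{-2},
\]
respectively. Since $\frac12\log(L/k)\le M^{1/(2k)}$, we obtain $\cH_k^+\lesssim\sqrt{mk}\,M^{1/k}$. By Theorem~\ref{thm:two}, it remains to find one law with $S_\xi(\Omega)\lesssim\sqrt{mk}$ and one with $S_\xi(\Omega)\gtrsim\sqrt{mk}\,M^{1/k}$.

We take the blocks independent and work on $\{-1,1\}^m$ with the uniform measure. Let $R(x)=\sum_ix_i$. Below, $p$ denotes a polynomial of degree at most $k$. Bonami's inequality $\norm p_4\le3^{k/2}\norm p_2$ \cite[Chapter~9]{ODonnell} and H\"older's inequality give $\norm p_2\le3^k\norm p_1$. By Farkas' lemma, a linear functional of $p$ that is nonnegative whenever $p\ge0$ on a set $V$ is integration against a nonnegative measure on $V$.

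\step{A small maximum}
Let $V=\{\abs R\le3\sqrt{mk}\}$. Its complement has measure at most $2e^{-9k/2}$. If $p\ge0$ on $V$, then its negative part satisfies
\[
 \E p_-\le\sqrt2\,e^{-9k/4}\,3^k\norm p_1\le\tfrac12\norm p_1,
\]
so $\E p=\norm p_1-2\E p_-\ge0$. Hence some $k$-wise independent law is supported on $V$. Using it in every block gives $S_\xi(\Omega)\le3\sqrt{mk}$.

\step{A large maximum}
If $M^{2/k}\le9e$, the lower bound in \eqref{eq:two} already suffices. Otherwise put $\beta=M^{1/k}\sqrt{k/(9em)}$, so that $\beta\le1$ and $m\beta^2\ge k$. Let $\pi$ be the law of $m$ independent signs of mean $\beta$. For $p\ge0$, Cauchy--Schwarz on the Walsh coefficients gives
\[
 \E_\pi p\le\norm p_2\Bigl(\sum_{d\le k}\frac{(m\beta^2)^d}{d!}\Bigr)^{1/2}
 \le3^k\Bigl(\frac{em\beta^2}k\Bigr)^{k/2}\E p=M\,\E p.
\]
Apply Farkas' lemma to $p\mapsto\E p-M^{-1}\E_\pi p$. We get a probability measure $\pi'$ such that $M^{-1}\pi+(1-M^{-1})\pi'$ is a law of $k$-wise independent signs. In particular $\E_{\pi'}R=-\beta m/(M-1)$.

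Mark each block independently with probability $1/M$. Fill marked blocks according to $\pi$ and the others according to $\pi'$. Select the first marked block, or the first block if none is marked. The mean of the selected sum is
\[
 \beta m\Bigl[1-\Bigl(1-\frac1M\Bigr)^M\frac M{M-1}\Bigr]
 =\beta m\Bigl[1-\Bigl(1-\frac1M\Bigr)^{M-1}\Bigr]\ge\frac{\beta m}2.
\]
Thus $S_\xi(\Omega)\gtrsim\sqrt{mk}\,M^{1/k}$.
\end{proof}

\begin{example}[Why four is necessary]
On $I=\mathbb F_2^d$, let $\xi_x=(-1)^{A(x)}$ for a uniformly random affine function $A$. These signs are $3$-wise independent. Let $\Omega$ consist of the indicators of $\{x_1=0\}$ and $\{x_1=1\}$. The sum $\sum_x(-1)^{x_1}\xi_x$ has modulus $2^d$ with probability $2^{-d}$ and vanishes otherwise. Hence $S_\xi(\Omega)=1/2$, whereas $\cH(\Omega)\asymp2^{d/2}$ and $\log\abs\Omega<1$.
\end{example}

\section{Moving intervals with less independence}\label{sec:windows}

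When many members of an orbit nearly coincide, Theorem~\ref{thm:two} can give the right order well below $k=\log\abs\Omega$. The intervals of length $m$ in $\Z/N\Z$ form an orbit of size $N$, but only the ratio $N/m$ enters the hypothesis below. For independent signs the estimate is in \cite[Theorem~5.1]{BMM}.

\begin{corollary}
Let $1\le m\le N/2$ and $L=\log(eN/m)$. Let $k\ge\max\{6,L\}$ be even, and let $(\xi_x)_{x\in\Z/N\Z}$ be $k$-wise independent signs. The sums $W_j=\xi_j+\dots+\xi_{j+m-1}$ satisfy
\[
 \E\max_jW_j\asymp\E\max_j\abs{W_j}\asymp\min\{m,\sqrt{mL}\}.
\]
\end{corollary}

\begin{proof}
\step{The upper bound}
A shift by $j$, where $0\le j<\min\{m,t^2\}$, has cost $D_t\le2$. Hence $e^{-F(t)}\ge e^{-2}\min\{m,t^2\}/N$. Also $F(t)\le2m/t^2$. Write $t=u\sqrt{m/L}$. For $u\le1$ we get $F(t)\le2L+2\log(1/u)$ and $e^{2F(t)/k}\le e^4u^{-2/3}$. For $u\ge1$ we get $F(t)\le2L/u^2$ and $e^{2F(t)/k}\le e^4$. Therefore
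\[
 \cH_k^+\le\int_0^\infty F(t)e^{2F(t)/k}\,dt\lesssim\sqrt{mL}.
\]
Theorem~\ref{thm:two} and $\E\abs{W_0}\le\sqrt m$ give $\E\max_j\abs{W_j}\lesssim\sqrt{mL}$. The bound $m$ is trivial.

\step{The lower bound}
There are $M=\lfloor N/m\rfloor\ge2$ disjoint windows, with $\log M\asymp L$ and $\log M\le k$. They form a block orbit. By \eqref{eq:blockF} and \eqref{eq:scalar}, its integral $\cH$ has order $\min\{m,\sqrt{mL}\}$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{The same independence with different coordinate laws}\label{sec:tails}

Let the $Y_i$ now be independent and symmetric with log-concave tails, which means that each function $u\mapsto-\log\Pp(\abs{Y_i}\ge u)$ is convex on $[0,\infty)$. Signs, Gaussians and symmetric exponentials are examples. This section uses one more external result, the convex hull theorem of Hu, Wang and Wu \cite[Corollary~1.3 with $\theta=4$]{HWW2}. It states that for every finite nonempty $T\subset\R^I$ there are vectors $s_1,s_2,\ldots\in\R^I$ with
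\begin{equation}\label{eq:hull}
 T-T\subset\operatorname{conv}\{\pm s_j:j\ge1\},\qquad
 \norm{\ip{s_j}Y}_{4\log(e+j)}\le CS_Y(T).
\end{equation}

\begin{theorem}\label{thm:tails}
Let $Y$ be as above, let $T\subset\R^I$ be finite with $\abs T\ge2$, and let $0<\delta<1$. If $k\ge C\delta^{-11}\log\abs T$, then every $k$-wise copy $\xi$ of $Y$ satisfies
\[
 (1-\delta)S_Y(T)\le S_\xi(T)\le CS_Y(T).
\]
\end{theorem}

\begin{proof}
Let $M=\abs T$ and $p_j=2\lceil\log(e+j)\rceil\le4\log(e+j)$. The hypothesis gives $k\ge p_M$. Let $\sigma$ be the moment bound in \eqref{eq:hull}. If $\sigma=0$, all increments of both processes have variance zero, so assume $\sigma>0$.

Fix $a_0\in T$. Collecting the terms with $j>M$ in \eqref{eq:hull}, write each $a\in T$ as
\[
 a-a_0=\sum_{j\le M}\lambda_j(a)s_j+z_a,\qquad
 \sum_{j\le M}\abs{\lambda_j(a)}\le1,\qquad\norm{\ip{z_a}Y}_{p_M}\le\sigma.
\]
The $p_j$ with $j\le M$ are even and at most $k$. Hence $\norm{\ip{s_j}\xi}_{p_j}\le\sigma$ for $j\le M$, and $\norm{\ip{z_a}\xi}_{p_M}\le\sigma$. For real $v$ and $p\ge2$ we have $v^2\le(e\sigma)^2(1+\abs{v/(e\sigma)}^p)$. The largest square among these $2M$ variables therefore has mean at most
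\[
 (e\sigma)^2\Bigl(1+\sum_{j\le M}e^{-p_j}+Me^{-p_M}\Bigr)\lesssim\sigma^2.
\]
Consequently $(\E\max_a\ip{a-a_0}\xi^2)^{1/2}\lesssim S_Y(T)$, which gives the upper bound. The same estimate holds for $\xi=Y$. Inserting it in \eqref{eq:transfer} for the set $T-a_0$, and dividing $\delta$ by a constant, gives the lower bound.
\end{proof}

Thus the overlap formula for the signed maximum in \cite[Corollary~7.1]{BMM} holds for every $k$-wise copy of the coordinates once $k\ge C\log M$, where $M\ge2$ is the number of sets. The exponent $11$ has not been optimized. We have not determined whether the upper constant in Theorem~\ref{thm:tails} can be replaced by $1+\delta$ with $k=O_\delta(\log\abs T)$.

\end{document}
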